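# Channels to Infinity Are Unavoidable Near the Optimum: Wide Power-Activation Networks with Rough Random Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a channel to infinity, neurons merge while their output weights diverge, and together they compute a derivative of the activation function. Experiments find channels often, especially for rough targets. We prove that they can be unavoidable. We study bias-free networks with one hidden layer, the population square loss on a sphere of any fixed dimension, and non-polynomial power activations of exponent $k\ge3$, such as $|t|^3$ or $\max(t,0)^{7/2}$. The target is an isotropic Gaussian process of limited smoothness, for example Matérn-3/2. There is $c>0$ such that, with probability tending to one as the width $r$ grows, no finite critical point has loss within a factor $1+c$ of the infimum. Every gradient flow that reaches this level therefore diverges. Moreover, every asymptotically stationary sequence below this level has a subsequence along which at least $cr$ pairs of neurons merge into gated linear units. The same holds for groups of every size up to $k-1$, which compute higher derivatives. We do not show that a typical random initialization reaches this loss level.

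## 1 Introduction

A trained network is usually pictured as resting in a local minimum of its loss. Martinelli, van Meegen, Şimşek, Gerstner and Brea [1] found that many apparent minima are entrances to *channels to infinity*. Along a channel, two input weight vectors approach each other, the two output weights diverge with opposite signs, and the pair turns into a gated linear unit. In their experiments with Gaussian process targets, channels were frequent, and more frequent for rougher targets.

The analysis in [1] describes a single channel. It leaves open how large a role channels play in the landscape as a whole. In the small networks tested there, channels and finite minima had similar losses. One might therefore expect that a wide network, which has many more minima to choose from, always has a finite minimum that is nearly optimal.

We show that this is false for wide networks with power activations of exponent $k\ge3$ and rough Gaussian process targets on the sphere. Our contributions, in that setting, are:

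1. With high probability, a band of losses above the infimum contains no finite critical point. The relative size of the band does not shrink with the width (Section 2).
2. Within this band, approaching stationarity requires a number of channels proportional to the width. This holds for pairs and for larger groups of up to $k-1$ neurons (Section 2).
3. We identify the mechanism. A rough target contains many small regions that ask for a pair of neurons at a *negative* squared distance (Section 3). Neurons act locally and have a definite price (Section 4), so a near-optimal network must fit most of these regions with exactly two neurons each (Section 5).

### 1.1 Related Work

*Missing minimizers:* Networks of fixed size form non-closed sets of functions [2], and neuron collisions can prevent a minimum from being attained [3]. For real tensors and for some network classes, best approximations fail to exist for a set of targets of positive measure [4, 5]. Over the complex numbers they exist almost always [6], and there are existence theorems for shallow ReLU networks [7]. Here the probability of failure tends to one, and the failure extends to all near-optimal critical points.

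*Divergent training:* Kranz et al. [8] prove that gradient flow diverges for polynomial targets if the network is large enough and the initial loss is small enough. There the infimum is zero, and the loss threshold depends on the architecture. Lau [9] proves divergence from an open set of initializations, for generic data and networks with a scalar bottleneck. Do et al. [10] prove directional convergence of divergent flows. None of these results counts channels or gives a relative loss gap that is uniform in the width.

*Splines and locality:* Coalescing knots are a classical difficulty in free-knot spline fitting [11]. The spherical harmonic analysis of power activations is standard [12]. Our proof borrows three further ideas: the decay of energy across a grid of zeros, from kernel interpolation [13]; cut-and-paste comparisons for nonlocal energies [14]; and the occurrence of every local pattern with positive frequency, in the spirit of Kesten's pattern theorem [15].

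### 1.2 Setup

Inputs are uniform on the unit sphere $S\subset\mathbb R^d$, where $d\ge2$ is fixed. Put $D=d-1$. For $a_i\in\mathbb R$ and $w_i\in\mathbb R^d$, the loss is
$$
\mathcal L_r(\theta)=\Big\|\sum_{i=1}^r a_i\,\sigma(w_i\cdot x)-y\Big\|_{L^2(S)}^2,\qquad \mathcal L_r^*=\inf_\theta \mathcal L_r(\theta).
$$
The weights are unconstrained. The activation has a real exponent $k\ge3$ and is of one of two types:

- **(I)** $\sigma(t)=|t|^k$ or $\sigma(t)=\operatorname{sgn}(t)|t|^k$, provided that $\sigma$ is not a polynomial;
- **(II)** $\sigma(t)=\max(t,0)^k$, with $k$ not an integer.

The target $y$ is a centered isotropic Gaussian process. Its spherical harmonic coefficients are independent, and those of degree $n$ have variance comparable to $(1+n)^{-2\alpha-D}$. We call the target *rough* if
$$
0<\alpha<s:=k+d/2 .
$$
A Matérn process of smoothness $\alpha$, restricted to $S$, has such a spectrum [16]. In particular, the Matérn-3/2 kernels used in [1] give rough targets. In case (I) the network has the parity of $\sigma$. We then discard the part of $y$ with the other parity, which only adds a constant to the loss.

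A sequence of parameters is **stationary** if
$$
\sum_{i=1}^r\Big(|a_i|\,|\partial_{a_i}\mathcal L_r|+|w_i|\,|\nabla_{w_i}\mathcal L_r|\Big)\longrightarrow0. \tag{1}
$$
This holds whenever $|\theta|\,|\nabla\mathcal L_r|\to0$.

To describe merging, we normalize each nonzero neuron to $|w_i|=1$ without changing its output. In case (I) we may also change the sign of $w_i$. A group of $m$ neurons **forms a channel** along a sequence if:

- the normalized input weights converge to a common limit;
- the normalized output weights diverge, with both signs occurring;
- the summed output converges in $L^2$ to
$$
\sum_{j=0}^{m-1}c_j\,\frac{d^j}{dt^j}\,\sigma\big(w(t)\cdot x\big)\Big|_{t=0},\qquad c_{m-1}\ne0, \tag{2}
$$
where $w(t)$ is a polynomial curve and $w(0),w'(0)$ are linearly independent.

For $m=2$, (2) is the gated linear unit $c_0\sigma(w\cdot x)+(v\cdot x)\sigma'(w\cdot x)$ of [1].

## 2 Near the optimum, stationarity requires channels

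**Theorem 1.** *Fix $d$, an activation of type (I) or (II), and the law of a rough target. There is $c>0$ such that the following hold with probability tending to one as $r\to\infty$.*

*(a) The infimum $\mathcal L_r^*$ is of order $r^{-2\alpha/D}$, and $\mathcal L_r$ has no critical point with $\mathcal L_r(\theta)\le(1+c)\mathcal L_r^*$.*

*(b) Every stationary sequence with $\mathcal L_r\le(1+c)\mathcal L_r^*$ has a subsequence along which, for each integer $2\le m\le k-1$, at least $cr$ disjoint groups of $m$ neurons form channels.*

The constant sequence at a critical point is stationary and has no channels. So the second claim of (a) follows from (b).

**Corollary 2.** *On the event of Theorem 1:*

*(a) Every gradient flow that reaches the level $(1+c)\mathcal L_r^*$ satisfies $|\theta(t)|\to\infty$. There is a set of times of density zero such that Theorem 1(b) applies to every sequence $t_j\to\infty$ outside this set.*

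*(b) Theorem 1(b) applies to any sequence of minimizers of $\mathcal L_r+\eta|\theta|^2$ with $\eta\to0$.*

*Proof.* A finite accumulation point of the flow would be a critical point, so $|\theta(t)|\to\infty$. Since $\int_0^\infty|\nabla\mathcal L_r|^2dt<\infty$, we have $|\theta(t)|^2=O(1+t)$, and hence $\int_0^T|\theta|^2|\nabla\mathcal L_r|^2dt=o(T)$. Thus $|\theta||\nabla \mathcal L_r|\to0$ outside a set of density zero.

In (b), the penalized minimum tends to $\mathcal L_r^*$. Hence $\mathcal L_r\to\mathcal L_r^*$ and $|\theta||\nabla\mathcal L_r|=2\eta|\theta|^2\to0$. ∎

For integer $k\ge3$ we have $\max(t,0)^k=\frac12t^k+\frac12t^{k-1}|t|$. Suppose a trainable homogeneous polynomial of degree $k$ is added to the output of such a network. At a critical point the polynomial part is fitted optimally, and the rest is a critical point for an activation of type (I). Theorem 1(a) therefore also holds for this model, after subtracting the constant loss of the other parity.

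## 3 Rough targets contain overshot channels

Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\sigma$ and the law of $y$, unless stated otherwise. "With high probability" means with probability tending to one.

**Networks as point charges.** By the Funk–Hecke formula, the kernel $\max(w\cdot x,0)^k$ acts on spherical harmonics of degree $n$ by the factor
$$
\lambda_n=\frac{C_{k,d}}{\Gamma\big(1+\frac{k-n}2\big)\,\Gamma\big(\frac{k+n+d}2\big)}. \tag{3}
$$
In case (I) the same formula holds, with a different constant, for the degrees that have the parity of $\sigma$. In both cases the relevant $\lambda_n$ are nonzero, and $|\lambda_n|\asymp(1+n)^{-s}$.

Let $\mathcal F$ be the Sobolev space $H^s(S)$, restricted to the parity of $\sigma$ in case (I). Give it the norm $\|G\|^2=\sum_n\lambda_n^{-2}\|G_n\|_{L^2}^2$, where $G_n$ is the component of degree $n$. We extend its elements to $\mathbb R^d$ by positive $k$-homogeneity.

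The map $\mu\mapsto\int\sigma(w\cdot x)\,d\mu(w)$ extends to an isometry from the dual $\mathcal F^*$ onto the corresponding $L^2$ space. A network corresponds to $\nu=\sum_i a_i\delta_{w_i}$, and the target to some $\nu^*\in\mathcal F^*$. Put $\rho=\nu-\nu^*$ and let $F\in\mathcal F$ be its Riesz representative, the *potential*. Then
$$
\mathcal L_r=\|\rho\|^2=\|F\|^2,\qquad \partial_{a_i}\mathcal L_r=2F(w_i),\qquad\nabla_{w_i}\mathcal L_r=2a_i\nabla F(w_i). \tag{4}
$$

**Zooming in.** Let $h$ be a small length, and put $\gamma=s-D/2=k+\frac12$. We multiply $y$ by $h^{-\alpha-D/2}$, which rescales all losses by the same factor.

Fix a smooth cutoff $\zeta$ that equals $1$ on $[-2,2]^D$ and is supported in $(-3,3)^D$. Fix another, $\zeta'$, that equals $1$ on $[-3,3]^D$ and is supported in $(-4,4)^D$. For $G\in\mathcal F$ and $u\in\mathbb R^D$, define
$$
G^\flat(u)=h^{-\gamma}\zeta(hu)\,G(hu,1).
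$$
Conversely, a function $g$ supported in $h^{-1}(-4,4)^D$ is identified with the element of $\mathcal F$ that equals $h^\gamma g(u)$ at $(hu,1)$. This element is extended by homogeneity, by parity in case (I), and by zero elsewhere. We view $\mu\in\mathcal F^*$ as the distribution $g\mapsto\mu(\zeta'(h\,\cdot)g)$.

In case (II) we use the two charts $\pm(hu,1)$, and so two copies of $\mathbb R^D$. Distances ignore the copy, and large cubes are taken in both copies. Cells and interpolation, defined next, are taken on each copy separately. With this convention the two cases have the same proof.

We call the points $b\in\mathbb Z^D$ *cells*, and write $Q$ for the set of cells in $h^{-1}[-1,1]^D$. Put $Q_b=b+[-1,1]^D$. The *core* of $b$ is $b+[-\frac14,\frac14]^D$. Let $\chi_b=\chi(\cdot-b)$ be a smooth nonnegative partition of unity, supported in the interior of $Q_b$ and equal to $1$ on the core.

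With $\langle u\rangle=1+|u|$ and $\beta=2s-1$, define
$$
|\mu|_b=\|\chi_b\mu\|_{H^{-s}},\qquad \|\mu\|_{(z)}^2=\sum_b\langle b-z\rangle^{-2\beta}|\mu|_b^2 .
$$
Let $|g|_{s,A}$ be the Sobolev–Slobodeckij seminorm of order $s$ on a set $A$, and let $|g|_s$ be that on the whole space. Scaling and the equivalence of Sobolev norms in charts give
$$
|G^\flat|_s\lesssim\|G\|,\qquad |g|_s\lesssim\|g\|\lesssim\|g\|_{H^s},\qquad\sum_b|\mu|_b^2\lesssim\|\mu\|^2. \tag{5}
$$
The last bound follows by duality from $\|\sum_b\chi_bg_b\|_{H^s}^2\lesssim\sum_b\|g_b\|_{H^s}^2$.

**The pattern.** Fix an integer $2\le m\le k-1$, so that $H^s\subset C^{m+1,1/2}$. For small $\tau>0$ put
$$
T_{j,b}(g)=\frac{\partial_1^jg(b)}{j!},\qquad \pi_b=T_{m-1,b}-\tau\,T_{m+1,b}.
$$
A central difference with half-step $\epsilon$ equals $T_{1,b}+\epsilon^2T_{3,b}+o(\epsilon^2)$. For $m=2$, the pattern $\pi_b$ is thus a channel continued past its end, to $\epsilon^2=-\tau$. The next lemma says that real neurons cannot match it.

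**Lemma 3 (overshot channel).** *There is $\Delta_0>0$ such that the following holds for $0<\tau,\Delta\le\Delta_0$.*

*(a) A network with $|\nu-\pi_b|_b\le\Delta$ has at least $m$ neurons in the core of $b$. If it has exactly $m$, then $\tau\lesssim\Delta$, and these neurons lie within $O(\sqrt\Delta)$ of $b$.*

*(b) Take a sequence of such networks with exactly $m$ neurons $e_i\delta_{u_i}$ in the core. Take also a sequence of functions $g$, bounded in $H^s(Q_b)$, with $e_ig(u_i)\to0$ and $e_i\nabla g(u_i)\to0$. Along a subsequence, the $u_i$ converge and $g\to0$ at their limits. Along this subsequence, either the $m$ neurons form a channel, or*
$$
|\pi_b(g)|\lesssim\Delta^{5/4}\|g\|_{H^s(Q_b)}+o(1).
$$

A rough target contains every periodic pattern with positive frequency. Put $\epsilon_0=2^{-D-5}$.

**Lemma 4 (random target).** *There are $c_0>0$ and a smooth $\psi$ supported in the core of $0$ such that the following hold as $h\to0$. Write $\psi_b=\psi(\cdot-b)$.*

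*(a) With high probability, $\sum_b|\nu^*|_b^2\lesssim h^{-D}$. If $r\asymp h^{-D}$, then also $\mathcal L^*_{\lfloor r/2\rfloor}\lesssim r$.*

*(b) With high probability, all but a fraction $\epsilon_0$ of the cells in $Q$ satisfy $|\nu^*(\psi_b)|\ge c_0$.*

*(c) Fix a $\mathbb Z^D$-periodic distribution $\Pi$ that lies locally in $H^{-s}$, an accuracy $\delta>0$, and a side length. There is $p>0$ such that, with high probability, $Q$ contains at least $ph^{-D}$ disjoint cubes of that side length whose cells $z$ all satisfy $\|\nu^*-\Pi\|_{(z)}\le\delta$.*

Both lemmas are proved in Appendix A.

## 4 Neurons have a price and act locally

From now on $h\asymp r^{-1/D}$ is chosen so that $|Q|\ge2r/\epsilon_0$. In these units, one neuron is worth a constant amount of loss.

**Lemma 5 (price).** *There are $\lambda,\Lambda>0$ such that, for each fixed $\epsilon>0$, the following hold with high probability. First, $\mathcal L_r^*\asymp r$. Second, for all integers $0\le j_-\le r/2$ and $j_+\ge0$,*
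$$
\mathcal L^*_{r-j_-+j_+}\ \ge\ \mathcal L_r^*+\lambda j_--\Lambda j_+-\epsilon r .
$$

To express locality, let $I_{b,\ell}$ be interpolation by polynomials of degree less than $s$ at the nodes $b+\ell\{i\in\mathbb N_0^D:\sum_l i_l<s\}$. Let $K$ be the number of nodes. Let $B(b,\ell)$ be the cube with center $b$ and half-side $(s+1)\ell$. The Bramble–Hilbert lemma [17] and Sobolev embedding give
$$
\|g-I_{b,1}g\|_{H^s(B(b,1))}\lesssim|g|_{s,B(b,1)},\qquad\sup_{B(b,\ell)}|g-I_{b,\ell}g|\lesssim\ell^\gamma|g|_{s,B(b,\ell)}. \tag{6}
$$
For $\ell=1$ these bounds persist if each node is moved by at most a small constant $\eta_0$.

For $J\subset Q$ and $\mu\in\mathcal F^*$, define
$$
\mu_J(G)=\sum_{b\in J}\mu\big(\chi_b\,(G^\flat-I_{b,1}G^\flat)\big).
$$
Subtracting $\mu_J$ from $\mu$ deletes $\mu$ wherever $\sum_{b\in J}\chi_b=1$, and adds point masses only at cells within distance $s$ of $J$. By (5) and (6),
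$$
|\mu_J(G)|\lesssim\sum_{b\in J}|\mu|_b\,|G^\flat|_{s,B(b,1)},\qquad\|\mu_J\|^2\lesssim\sum_{b\in J}|\mu|_b^2. \tag{7}
$$

A grid of zeros of the potential shields a cell from the rest of the network.

**Lemma 6 (screening).** *Let $\rho\in\mathcal F^*$ have potential $F$ with $\|F\|^2\lesssim r$, and put $g=F^\flat$. Let $z\in Q$ and $\ell\ge s$. Assume that:*

1. *$|\rho(\chi_bg)|\le q_b\|g\|_{H^s(Q_b)}$ for every cell $b$;*
2. *$g$ has a zero within $\eta_0$ of every cell at distance at most $2\ell$ from $z$;*
3. *$\sup_{B(z,\ell')}|g-I_{z,\ell'}g|\le A\,\ell'^{\,s}$ for all $\ell'\ge1$.*

*Then*
$$
|\rho|_z+\|g\|_{H^s(Q_z)}\lesssim\Big(\sum_b\langle b-z\rangle^{-2\beta}q_b^2\Big)^{1/2}+\frac A\ell+h .
$$
*Along a sequence with $h$ fixed, additive errors $o(1)$ in condition 1 and in the vanishing in condition 2 add $o(1)$ to the conclusion.*

Both lemmas are proved in Appendix B.

## 5 Near-optimal networks inherit the channels of the target

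We now prove Theorem 1. The order of $\mathcal L_r^*$ follows from Lemma 5 by undoing the normalization of $y$. It suffices to prove (b) for one value of $m$ at a time.

Let $M\ge1$ be a large constant, to be fixed in Step 3, and let $\tau$ be small depending on $M$. Apply Lemma 4(c) with
$$
\Pi=M\sum_b\pi_b,\qquad\delta=\tau^2 .
$$
Let $U$ be the set of cells in the resulting cubes. Let $J$ consist of the cells at distance more than $2/\tau$ from the complement of $U$. Let $J'$ consist of those at distance more than $\tau^{-3}$ from the complement of $J$.

Choose the side length so large that $|U\setminus J'|\le\tau^2|J'|$. After discarding some cubes and adjusting $p=p(\tau,M)>0$, the number $N=|J|$ satisfies $pr\le N\le r/2$. We use Lemma 5 with $\epsilon=\tau^2p$.

Consider any network $\nu$ of width $r$ with
$$
\|\rho\|^2\le(1+\tau^2p)\,\mathcal L_r^* . \tag{8}
$$

**Step 1: enlarge the network.** Let $V$ be the span of the point masses of $\nu$ and of the $T_{j,b}$ with $j<m$ and $b\in U$. The latter are limits of divided differences, so in the closure of the network class they cost $m$ neurons per cell. Let $\tilde\nu$ be the orthogonal projection of $\nu^*$ onto $V$, with residual $\tilde\rho$ and potential $\tilde F$.

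As long as some nonzero measure $\mu$ on at most $K+1$ points satisfies $\mu(\tilde F)^2\ge4\Lambda(K+1)\|\mu\|^2$, add its points to $V$ and project again. Each round lowers the loss by at least $4\Lambda(K+1)$, so the process stops. By orthogonality,
$$
E:=\|\rho\|^2-\|\tilde\rho\|^2=\|\nu-\tilde\nu\|^2 .
$$
The rounds have added at most $E/(4\Lambda)$ points.

For $u\in B(z,\ell)$, the functional $G\mapsto(G^\flat-I_{z,\ell}G^\flat)(u)$ is a measure on at most $K+1$ points. Its norm is $O(\ell^\gamma)$ by (5) and (6). The stopping rule therefore gives
$$
\sup_{B(z,\ell)}|\tilde F^\flat-I_{z,\ell}\tilde F^\flat|\lesssim\ell^\gamma\qquad(\ell\ge1). \tag{9}
$$

The space $V$ is closed under multiplication by smooth cutoffs, and $\tilde F$ annihilates $V$. Hence $\tilde\rho(\chi_b\tilde F^\flat)=-\nu^*(\chi_b\tilde F^\flat)$ for all $b$. For $b\in U$ we also have $\tilde F^\flat(b)=T_{m-1,b}(\tilde F^\flat)=0$. So Lemma 6 applies at every $z\in J$, with $\ell=1/\tau$, $A\lesssim1$ and
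$$
q_b\lesssim|\nu^*-\Pi|_b+M\tau+M\,\mathbf 1_{b\notin U}.
$$
Put $\Pi^0=M\sum_{b\in U}T_{m-1,b}$. For large $r$ we obtain
$$
\|\tilde F^\flat\|_{H^s(Q_z)}+|\tilde\nu-\Pi|_z+|\tilde\nu-\Pi^0|_z\lesssim M\tau\qquad(z\in J). \tag{10}
$$

**Step 2: prune the enlarged network.** Put $\nu'=\tilde\nu-(\tilde\nu-\Pi^0)_J$. The subtracted term lies in $V$, so it is orthogonal to $\tilde\rho$. By (7) and (10),
$$
\|\nu'-\nu^*\|^2\le\|\rho\|^2-E+CM^2\tau^2N. \tag{11}
$$
Inside the cores of $J$, the distribution $\nu'$ is supported only at the cells themselves. Let $N_0$ be the number of neurons of $\nu$ in these cores. Then $\nu'$ is a limit of networks of width at most
$$
r-N_0+m|U|+E/(4\Lambda).
$$

**Step 3: count neurons.** Call $b\in J$ *bad* if $|\nu-\Pi|_b>M\Delta_0$. By Lemma 3(a), every other cell of $J$ has at least $m$ neurons in its core. Call such a cell *clean* if it has exactly $m$, and *crowded* if it has more. Let $N_1$ and $N_2$ count the bad and the crowded cells.

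By (5) and (10),
$$
\sum_{b\in J}|\nu-\Pi|_b^2\lesssim E+M^2\tau^2N,\qquad\text{so}\qquad N_1\lesssim E/M^2+\tau^2N .
$$
Also $N_0\ge m(N-N_1)+N_2$. The width in Step 2 is therefore at most $r-N_2+j_+$, for an integer $j_+\ge0$ with
$$
j_+\le m\tau^2N+mN_1+E/(4\Lambda).
$$
No constant so far depends on $M$. Fix $M$ so large that $\Lambda j_+\le E/2+C\tau^2N$. From now on, constants may depend on $M$ but not on $\tau$.

Lemma 5 bounds the left side of (11) from below by $\mathcal L_r^*+\lambda N_2-\Lambda j_+-\epsilon r$. Together with (8), this gives $E/2+\lambda N_2\lesssim\tau^2N$. Hence
$$
E+N_1+N_2+\sum_{b\in J}|\nu-\Pi|_b^2\lesssim\tau^2N. \tag{12}
$$

**Step 4: select regular cells.** For any $g\in H^s$ there is a measure of total mass $|g|_s^2$ that gives every cube $A$ mass at least $|g|_{s,A}^2$. For fractional $s$, it is a marginal of the double integral defining the seminorm. Take this measure for $(F-\tilde F)^\flat$, and add at each $b\in J$ the mass $|\nu-\Pi|_b^2+\mathbf 1_{b\text{ not clean}}$. By (5) and (12), the resulting measure $\mathfrak m$ has total mass $O(\tau^2N)$.

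By the weak Hardy–Littlewood maximal inequality, at least $N/2$ cells $z\in J'$ satisfy
$$
\mathfrak m\big(B(z,\ell)\big)\lesssim\tau^2\ell^D\qquad\text{for all }\ell\ge1. \tag{13}
$$
Call these cells *regular*, and put $\ell_1=\tau^{-1/(5D)}$. For small $\tau$, (13) shows that every cell $b$ within distance $2\ell_1$ of a regular cell is clean and satisfies
$$
|\nu-\Pi|_b\lesssim\tau^{9/10}. \tag{14}
$$

At a regular cell, $F^\flat$ satisfies condition 3 of Lemma 6 with $A\lesssim\tau$. We check this for its two parts:

- For $(F-\tilde F)^\flat$, it follows from (6) and (13), because $\gamma+D/2=s$.
- For $\tilde F^\flat$ and $\ell'\le\tau^{-2}$, it follows from (10), because the sets $Q_b$ with $b\in J$ cover $B(z,\ell')$.
- For $\tilde F^\flat$ and $\ell'>\tau^{-2}$, it follows from (9), because then $\ell'^{\,\gamma}\le\tau\ell'^{\,s}$.

**Step 5: use stationarity.** Fix $r$ and a stationary sequence that satisfies (8). Pass to a subsequence along which the set of regular cells is constant, and so is the set of neurons in each core. Write $g=F^\flat$. By (1) and (4),
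$$
\nu(\chi_bg)\to0\qquad\text{for every cell }b. \tag{15}
$$
Moreover, Lemma 3(b) applies to $\nu/M$ at every cell covered by (14), with $\Delta\lesssim\tau^{9/10}$. Pass to a common subsequence for these finitely many cells.

Suppose that no channel forms in any cell within distance $2\ell_1$ of a regular cell $z$. We apply Lemma 6 at $z$ with $\ell=\ell_1$. Step 4 gives condition 3, and Lemma 3(b) gives condition 2 up to $o(1)$. Condition 1 holds up to $o(1)$ with
$$
q_b\lesssim|\nu^*-\Pi|_b+\begin{cases}\tau^{9/8}&\text{if }|b-z|\le2\ell_1,\\ |\nu-\Pi|_b&\text{if }|b-z|>2\ell_1\text{ and }b\in J,\\ 1&\text{if }b\notin J.\end{cases}
$$
The first case uses (15) and Lemma 3(b). The second is the triangle inequality. The third uses (15).

By (13), the second case contributes $O(\tau^2\ell_1^{D-2\beta})$ to the weighted sum of squares. Cells in the third case are at distance more than $\tau^{-3}$ from $z$. Since $\|\nu^*-\Pi\|_{(z)}\le\tau^2$, Lemma 6 gives
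$$
|\nu-\Pi|_z\le|\rho|_z+\tau^2\lesssim\tau^{9/8}+\tau/\ell_1+h+o(1).
$$
But $z$ is clean, so Lemma 3(a) gives $|\nu-\Pi|_z\gtrsim\tau$. This is a contradiction once $\tau$ is a sufficiently small constant and $r$ is large.

Every regular cell therefore lies within $2\ell_1$ of a cell in which a channel forms. There are at least $pr/2$ regular cells, so there are at least $pr/(C\ell_1^D)$ channels. They lie in different cores, so the groups are disjoint. Theorem 1 follows with $c$ the minimum over $m$ of the constants $\tau^2p$ and $p/(C\ell_1^D)$. ∎

## 6 Discussion

In the model studied here, an optimizer that converges to a finite critical point gives up a fixed proportion of the attainable loss, however large the width. Below that level, the approach to stationarity produces gated units in proportion to the number of neurons. For $k\ge4$ it also produces higher-order units, so the multi-neuron channels reported in [1] are typical as well.

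Roughness enters through Lemma 4. When $\alpha<s$, the fluctuations of $\nu^*$ at the spacing of the neurons are not dominated by a smooth background, and every local pattern occurs. We do not know whether this threshold is sharp.

The result has three main limits.

- It concerns near-optimal losses. We do not prove that gradient flow from a typical random initialization reaches them.
- The constant $c$ comes from the probability of a rare pattern. The proof gives no useful estimate of it, nor of the width at which the asymptotics begin.
- Screening relies on the polynomial decay of the spectrum (3). Biases, finite data sets, and analytic activations such as the softplus used in [1] are not covered.

## Appendix A. Rough targets contain overshot channels

### A.1 Proof of Lemma 3

Take $b=0$, write $\pi=\pi_0$, and denote the first coordinate by $t$. Let $\mu$ be the product of $\nu$ with a fixed cutoff that is supported in the core and equals $1$ near $0$. Then $\mu(P)=\pi(P)+O(\Delta)$ for polynomials $P$ of bounded degree with bounded coefficients.

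**(a)** The Hankel matrix $(\mu(t^{i+j}))_{0\le i,j<m}$ is within $O(\Delta+\tau)$ of the antidiagonal permutation matrix, so it has a bounded inverse. Its rank is at most the number of distinct first coordinates of atoms of $\mu$. Hence the core contains at least $m$ neurons.

Suppose it contains exactly $m$. Their first coordinates $t_i$ are then distinct. Put $q(t)=\prod_i(t-t_i)=\sum_jq_jt^j$. Then
$$
0=\mu(q)=q_{m-1}+O(\Delta),\qquad0=\mu(tq)=q_{m-2}-\tau+O(\Delta).
$$
Since $\sum_it_i^2=q_{m-1}^2-2q_{m-2}$, we obtain
$$
2\tau+\sum_it_i^2\lesssim\Delta .
$$

For each further coordinate $u^{(l)}$, let $p_l(t)$ be the polynomial of degree less than $m$ that agrees with $u^{(l)}$ at the $m$ neurons. For $j<m$,
$$
\mu(t^jp_l)=\mu(t^ju^{(l)})=O(\Delta).
$$
The bounded inverse of the Hankel matrix shows that the coefficients of $p_l$ are $O(\Delta)$. The neurons thus lie on the curve $\Gamma(t)=(t,p(t))$, within $O(\sqrt\Delta)$ of $0$. For small $\Delta_0$ the cutoff equals $1$ there.

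**(b)** Newton's interpolation formula expresses $\mu$ through divided differences:
$$
\mu(g)=\sum_{j=1}^m\kappa_j\,(g\circ\Gamma)[t_1,\dots,t_j],\qquad \kappa_j=\mu\Big(\prod_{i<j}(t-t_i)\Big).
$$
The $\kappa_j$ are bounded, and $\kappa_m=1+O(\Delta)$. Pass to a subsequence along which the $t_i$, $\kappa_j$ and $p_l$ converge, and along which $g$ converges weakly in $H^s(Q_0)$ and strongly in $C^{m+1}$. We use the same letters for the limits. The limiting Hankel matrix is still invertible.

By hypothesis, the limits satisfy $\mu(t^jg)=\mu(t^j\partial_lg)=0$ for all $j$ and $l$. Put $\varphi=g\circ\Gamma$ and $\varphi_l=(\partial_lg)\circ\Gamma$. These identities are unchanged if $\varphi$ and $\varphi_l$ are replaced by their Hermite interpolants at $t_1,\dots,t_m$. By invertibility of the Hankel matrix, those interpolants are zero. So $\varphi$, every $\varphi_l$, and hence also $\varphi'$, vanish at the $t_i$ with multiplicity.

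If the limits $t_i$ all coincide, the limit of $\mu$ has the form (2). Before the limit, testing with $q(t)/(t-t_i)$ gives $e_i=(1+O(\Delta))/q'(t_i)$. These weights diverge with alternating signs, so the neurons form a channel.

Otherwise, $\varphi$ has at least $m+2$ zeros, counted with multiplicity, within $O(\sqrt\Delta)$ of $0$. Normalize the limit so that $\|g\|_{C^{m+1,1/2}}\le1$. Rolle's theorem gives
$$
|\varphi^{(m+1)}(0)|\lesssim\Delta^{1/4},\qquad|\varphi^{(m-1)}(0)|\lesssim\Delta^{5/4},\qquad|\varphi_l^{(j)}(0)|\lesssim\Delta^{1/2}\quad(j<m).
$$
Now use
$$
g(t,0)=\varphi(t)-\sum_{l\ge2}p_l(t)\int_0^1\partial_lg\big(t,\vartheta p(t)\big)\,d\vartheta .
$$
For $j<m$, the $j$-th derivative of the integral at $0$ is $\varphi_l^{(j)}(0)+O(\Delta)$. Hence $|\partial_1^{m-1}g(0)|\lesssim\Delta^{5/4}$. By the chain rule and Hölder continuity, $\partial_1^{m+1}g(0)=\varphi^{(m+1)}(0)+O(\Delta^{1/2})$.

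Since $\tau\lesssim\Delta$, we conclude that $|\pi(g)|\lesssim\Delta^{5/4}$ for the limit. Sobolev embedding and weak lower semicontinuity of the norm give the claim along the subsequence. ∎

### A.2 Proof of Lemma 4

**Covariance.** Put $t=\gamma-\alpha$ and $\vartheta=\alpha/2$. Roughness gives $t>-D/2$. The coefficients of $\nu^*$ of degree $n$ have variance comparable to $h^{-2\alpha-D}(1+n)^{2t}$. Thus $\operatorname{Var}\nu^*(G)\asymp h^{-2\alpha-D}\|G\|_{H^t(S)}^2$.

Smooth cutoffs act boundedly on $H^t$. With $\mathcal V(g)=\int(h+|\xi|)^{2t}|\hat g(\xi)|^2d\xi$, rescaling gives
$$
\operatorname{Var}\nu^*(g)\lesssim\mathcal V(g),\qquad\mathcal V(G^\flat)\lesssim\operatorname{Var}\nu^*(G), \tag{16}
$$
for test functions $g$ on the chart and for $G\in\mathcal F$.

Let $\nu^\circ$ be any centered Gaussian element of $\mathcal F^*$ whose covariance is at most that of $\nu^*$. Let $v_b\ge0$ be bounded weights whose sum is at least a fixed multiple of $h^{-D}$. We claim that, with high probability,
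$$
\sum_bv_b\|\chi_b\nu^\circ\|_{H^{\vartheta-s}}^2\le C\sum_bv_b, \tag{17}
$$
where $C$ does not depend on $\nu^\circ$ or on the weights.

Indeed, put $X(\xi)=(h+|\xi|)^{2t}\langle\xi\rangle^{2\vartheta-2s}$. By (16), each squared norm in (17) has mean $\lesssim\int X\lesssim1$. Relative to the covariance, the largest eigenvalue of the quadratic form is $\lesssim\sup X=o(h^{-D})$. The variance of a nonnegative Gaussian quadratic form is at most twice its mean times this eigenvalue. Chebyshev's inequality now gives (17).

**(a)** The first claim is a special case of (17).

For the second, apply (6) in finitely many charts covering $S$. This gives a set $W$ of at most $r/2$ points such that $\|G\|_{L^2}\lesssim h^s\|G\|$ whenever $G$ vanishes on $W$. By duality, the squared distance from $\nu^*$ to the span of the point masses at $W$ is
$$
\lesssim\sum_n(n+1/h)^{-2s}\|\nu_n^*\|_{L^2}^2 .
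$$
This is a sum of squares of independent Gaussian coefficients. Since $0<\alpha<s$, its mean is $O(h^{-D})$, and each single square has mean $o(h^{-D})$, uniformly. So the sum is $O(h^{-D})$ with high probability.

**Independent local components.** Let $\mathcal D$ be the space of smooth compactly supported functions whose moments of order at most $\gamma$ vanish. For $\psi\in\mathcal D$ we have $|\hat\psi(\xi)|\langle\xi\rangle^D\le C_\psi(h+|\xi|)^t$. Sobolev embedding on unit cubes therefore gives
$$
\sum_{z\in\mathbb Z^D}\Big|\int\psi(u-z)g(u)\,du\Big|^2\le C_\psi'\,\mathcal V(g).
$$
Fix finitely many $\psi^j\in\mathcal D$. By (16), there is $c'>0$ with the following property. For any set $Z\subset Q$ and small $h$, we can write, in law,
$$
\nu^*=\nu^\circ+c'\sum_{z\in Z}\sum_jX_{z,j}\,\psi^j(\cdot-z). \tag{18}
$$
Here the $X_{z,j}$ are independent standard Gaussians. The remainder $\nu^\circ$ is Gaussian, is independent of them, and has covariance at most that of $\nu^*$. The constant $c'$ does not depend on $Z$ or $h$.

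**(b)** Use (18) with $Z=Q$ and one nonzero $\psi\in\mathcal D$ supported in the core. Given $\nu^\circ$, the variables $\nu^*(\psi_b)$ are independent Gaussians with a fixed positive variance. For small $c_0$, each lies in $[-c_0,c_0]$ with probability at most $\epsilon_0/2$. Chebyshev's inequality gives (b).

**(c)** Moving $z$ by a bounded distance changes $\|\cdot\|_{(z)}$ by a bounded factor. After decreasing $\delta$, it therefore suffices to find order $h^{-D}$ cells $z\in Q$ with $\|\nu^*-\Pi\|_{(z)}\le\delta$.

Let $\mathcal H$ be the space of distributions with finite norm $\|\cdot\|_{(0)}$. It contains $\Pi$. By Rellich's theorem, and because $2\beta>D+1$, the set
$$
\mathcal K=\Big\{\mu:\ \sum_b\langle b\rangle^{-D-1}\|\chi_b\mu\|_{H^{\vartheta-s}}^2\le C_1\Big\}
$$
is compact in $\mathcal H$. We take $C_1$ to be a large multiple of the constant in (17).

The space $\mathcal D$ is dense in $\mathcal H$. Indeed, a continuous functional on $\mathcal H$ is a square-integrable function. If it annihilates $\mathcal D$, it is a polynomial, and hence zero. Choose finitely many $\psi^j\in\mathcal D$ such that every element of $\Pi-\mathcal K$ is within $\delta/3$ of one of them.

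Apply (18) with $Z=Q\cap L\mathbb Z^D$, where $L$ is a large integer. Apply (17) with $v_b=\sum_{z\in Z}\langle b-z\rangle^{-D-1}$. With high probability, for at least half of the points $z\in Z$, the translate of $\nu^\circ$ centered at $z$ lies in $\mathcal K$.

Condition on $\nu^\circ$. At each such point, the event
$$
\Big\|\nu^\circ+c'\sum_jX_{z,j}\psi^j(\cdot-z)-\Pi\Big\|_{(z)}\le2\delta/3
$$
has probability at least some $p_0>0$, which does not depend on $L$ or $h$. These events are conditionally independent. So, with high probability, at least $p_0|Z|/4$ of them occur.

It remains to bound, at each $z$, the terms of (18) that belong to the other points of $Z$. With high probability, $\sum_{z,j}X_{z,j}^2=O(|Z|)$. The squared $\|\cdot\|_{(z)}$-norm of those terms then has average $O(L^{-2\beta})$ over $z\in Z$, with a constant independent of $L$. For large $L$, this norm exceeds $\delta/3$ at no more than $p_0|Z|/8$ points. At least $p_0|Z|/8$ points remain, which proves (c). ∎

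## Appendix B. Neurons have a price and act locally

### B.1 Kernel bounds

The inner product of $\mathcal F$ is $\langle G,G'\rangle=\int_SG\,PG'$, where $P$ has eigenvalues $\lambda_n^{-2}$. By the reflection formula, on each parity class $\lambda_n^{-2}$ is a constant multiple of
$$
\Gamma\Big(\frac{n+k+d}2\Big)^2\Big/\,\Gamma\Big(\frac{n-k}2\Big)^2 .
$$
For large $n$ this is a classical symbol of order $2s$.

We use two standard facts. A symbol of order $2s$, evaluated at a positive elliptic operator of order one, is a pseudodifferential operator of order $2s$ [18]. Such an operator maps $H^{2s}$ to $L^2$, and its kernel is $O(\operatorname{dist}^{-D-2s})$ off the diagonal [19].

Hence $P$ has these two properties, with distance measured up to the antipodal map. In the rescaled chart they read
$$
|\langle g,g'\rangle|\lesssim\|g\|_{L^2}\|g'\|_{H^{2s}},\qquad|\langle g,g'\rangle|\lesssim\frac{\|g\|_{L^1}\|g'\|_{L^1}}{\operatorname{dist}(\operatorname{supp}g,\operatorname{supp}g')^{D+2s}}. \tag{19}
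$$
Suppose that $\|G\|_{L^2(S)}^2\lesssim h^{-D}$, and that $G$ vanishes within a fixed spherical distance of $\pm\operatorname{supp}g$. The kernel bound then gives
$$
|\langle G,g\rangle|\le Ch^s\|g\|_{L^1}, \tag{20}
$$
where $C$ depends on that distance.

### B.2 Proof of Lemma 5

Say that a network *misses* $b\in Q$ if the core of $b$ contains no neuron and $|\nu^*(\psi_b)|\ge c_0$. Then $|\rho|_b\gtrsim1$, so by (5) the number of missed cells is $O(\|\rho\|^2)$.

A network of width at most $2r$ misses all but a fraction $2\epsilon_0$ of $Q$. With Lemma 4(a), this gives $\mathcal L_{r'}^*\asymp r$ for $r/2\le r'\le2r$.

Let $\nu$ be a network of width at most $2r$ with loss $O(r)$. We split $Q$ into congruent boxes of $v$ cells each, where $v/r$ is a fixed, arbitrarily small constant. Rounding affects only $o(r)$ cells. The constants below do not depend on $v/r$.

**Adding $O(v)$ neurons gains at least a constant times $v$.** By Markov's inequality, some box $A$ satisfies $|F^\flat|_{s,A}^2\lesssim v$ and has at most $8\epsilon_0v$ cells that are not missed. Let $\Psi=\sum\pm\psi_b$, summed over the missed cells in the concentric box of half the side length. With suitable signs,
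$$
\rho(\Psi)\gtrsim v,\qquad\|\Psi\|_{H^{2s}}\lesssim\sqrt v .
$$

Add neurons at all points of $j^{-1}\mathbb Z^D\cap A$, and refit the output weights. Let $\tilde F$ be the new potential. The gain in loss is $E=\|F-\tilde F\|^2$. Since $\tilde F$ vanishes at the new points, (6) on small cubes inside $A$ gives
$$
\|\tilde F^\flat\|_{L^2(A)}\lesssim j^{-s}|\tilde F^\flat|_{s,A}\lesssim j^{-s}\big(\sqrt v+\sqrt E\big).
$$
Write $\rho(\Psi)=\langle F-\tilde F,\Psi\rangle+\langle\tilde F,\Psi\rangle$. Split $\tilde F$ into its parts inside and outside $A$, and use (19) and (20). This gives
$$
v\lesssim\sqrt{Ev}+j^{-s}\big(v+\sqrt{Ev}\big)+o(v).
$$
For a large constant $j$, it follows that $E\gtrsim v$.

**Removing a constant times $v$ neurons costs $O(v)$.** Use the chart at the coarser scale $H=Lh$, with the corresponding normalization of $y$. In these units the loss is $O(L^{-2\alpha}H^{-D})$. For a large constant $L$, at most a fraction $\epsilon_0$ of the $H$-cells are therefore missed. By Lemma 4(b), all but a fraction $2\epsilon_0$ of them contain a neuron in their core.

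Now pass to the scale $4H$. By (5) and Lemma 4(a), the sum of $|\nu|_b^2+|F^\flat|_{s,B(b,1)}^2$ over all cells is $O(H^{-D})$. By Markov's inequality, there is a box $J$ of $v'\asymp v$ cells of this scale with two properties:

- the same sum, taken over $J$, is $O(v')$;
- at least three quarters of the $H$-cells in the box contain a neuron.

Replace $\nu$ by $\nu-\nu_J$. This deletes at least $(3-o(1))v'$ neurons and adds at most $(1+o(1))v'$. By (7), the loss increases by
$$
-2\nu_J(F)+\|\nu_J\|^2\lesssim v' .
$$
Returning to the original units changes the loss by a constant factor.

**Iteration.** Apply the two operations to networks whose losses approach the infimum, and iterate over the widths. We obtain constants $\lambda,\Lambda>0$ such that
$$
\lambda(r''-r')-Cv\le\mathcal L_{r'}^*-\mathcal L_{r''}^*\le\Lambda(r''-r')+Cv\qquad(r/2\le r'\le r''\le2r).
$$
After increasing $\Lambda$, the upper bound also holds for $r/2\le r'\le r$ and $r''>2r$, because $\mathcal L^*_{r'}\lesssim r$.

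Take $r'=r-j_-$. Use the lower bound with $r''=r$ and the upper bound with $r''=r'+j_+$. Choosing $v/r$ small proves the lemma. ∎

### B.3 Proof of Lemma 6

**Growth of the potential.** By condition 3, the polynomial $I_{z,2\ell'}g-I_{z,\ell'}g$ is $O(A\ell'^{\,s})$ on $B(z,\ell')$. Its degree is at most $\lceil s\rceil-1<s$. On $B(z,\ell'')$ with $\ell''\ge\ell'$, it is therefore $O\big(A\ell'^{\,s}(\ell''/\ell')^{\lceil s\rceil-1}\big)$.

Conditions 2 and 3 also show that $I_{z,1}g$ is $O(A)$ on $B(z,1)$. Summing over dyadic $\ell'$ gives
$$
|g(u)|\lesssim A\langle u-z\rangle^s. \tag{21}
$$

**Localization.** For a large constant $R$, put
$$
\omega_b=(1+|b-z|/R)^{-\beta},\qquad\omega=\sum_b\omega_b\chi_b,\qquad g_b=\chi_bg,
$$
and
$$
e_b=\|g\|_{H^s(Q_b)},\qquad Y=\sum_b\omega_b^2e_b^2 .
$$
Until $R$ is fixed, constants do not depend on it. We use a discrete form of the IMS localization identity [20]:
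$$
\|\omega g\|^2=\sum_b\omega_b^2\langle g,g_b\rangle-\frac12\sum_{b,b'}(\omega_b-\omega_{b'})^2\langle g_b,g_{b'}\rangle. \tag{22}
$$
By (5) and (19), $|\langle g_b,g_{b'}\rangle|\lesssim\langle b-b'\rangle^{-D-2s}e_be_{b'}$. Also
$$
(\omega_b-\omega_{b'})^2\lesssim R^{-2}\langle b-b'\rangle^\beta\,\omega_b\,\omega_{b'} .
$$
Since $\beta<2s$, the last sum in (22) is $O(R^{-2}Y)$.

On $Q_b$, the function $\omega_b/\omega$ has bounded derivatives of each order. Hence $Y\lesssim|\omega g|_s^2+\|\omega g\|_{L^2}^2$. For $|b-z|\le\ell$, the zeros in condition 2 and the first bound in (6) give $\|\omega g\|_{L^2(Q_b)}\lesssim|\omega g|_{s,B(b,1)}$. On the remaining cells we use (21) and $D+2s-2\beta\le-2$. With (5), this yields
$$
Y\lesssim\|\omega g\|^2+R^{2\beta}A^2\ell^{-2}.
$$
Insert (22), and fix $R$ so large that the term $O(R^{-2}Y)$ can be absorbed. We obtain
$$
Y\lesssim\sum_b\omega_b^2\,|\langle g,g_b\rangle|+A^2\ell^{-2}.
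$$

**Conclusion.** We have $\langle g,g_b\rangle=\rho(g_b)-\langle F-g,g_b\rangle$. The first term is at most $q_be_b$ in absolute value. If $Q_b\subset h^{-1}[-\frac32,\frac32]^D$, the second is $O(h^se_b)$ by (20). For the other $O(h^{-D})$ cells that meet the support of $g$, it is $O(h^{-D/2}e_b)$, and $\omega_b\lesssim h^\beta$.

Since $2\beta-2D\ge2$, the Cauchy–Schwarz inequality gives
$$
Y\lesssim\sum_b\omega_b^2q_b^2+A^2\ell^{-2}+h^2 .
$$
Finally, $e_z\le\sqrt Y$. By (5), (19) and (20),
$$
|\rho|_z\lesssim\sum_b\langle b-z\rangle^{-D-2s}e_b+h^s\lesssim\sqrt Y+h .
$$
For fixed $h$, only finitely many cells enter these estimates. Additive errors $o(1)$ in conditions 1 and 2 therefore contribute only $o(1)$. ∎
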